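\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf THEOREM}
\newtheorem{corollary}{\bf COROLLARY}
\newtheorem{definition}{\bf Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Understanding Information Sufficiency Through the Decoder's Noise: A Short Proof of the Encoder-Decoder Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Silva, Faraggi, Ramirez, Ega\~{n}a and Pavez proved that an encoder $\eta$ keeps all the mutual information between an observation $X$ and a finite label $Y$ exactly when $Y=f(W,\eta(X))$ for some decoder $f$ and some uniform noise $W$ independent of $X$. Their proof passes through conditional independence and an imported noise-outsourcing lemma. We give a short, self-contained proof that uses neither. We write down $f$ and $W$ so that $Y=f(W,\eta(X))$ holds for every model, and one integral shows that the information lost by the encoder equals the information that $W$ carries about $X$. The characterization is the case in which this integral vanishes. The proof applies to arbitrary measurable input and latent spaces, and it gives the representation both in distribution and almost surely.
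\end{abstract}

\section{Introduction}
\label{sec_intro}
A classifier in machine learning (ML) often works in two stages. An encoder compresses the observation $X$ into a latent variable $U=\eta(X)$, and a decoder predicts the label $Y$ from $U$ alone. A basic question in representation learning is which joint distributions of $(X,Y)$ this design can express without loss.

An important starting point is the work of Bloem-Reddy and Teh \cite{bloem} on models with group symmetries. For standard Borel spaces, they show that conditional independence of $X$ and $Y$ given $U$ yields a representation $Y=f(W,U)$, with $W$ uniform and independent of $X$ \cite[Lemma 5]{bloem}. This noise-outsourcing lemma is a version of a randomization result in Kallenberg's book \cite[Prop.~6.13]{kallenberg}. On the decision-theoretic side, Gy\"orfi, Linder and Walk \cite{gyorfi} characterize the encoders that are lossless for every loss function.

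Silva {\em et al.} \cite{silva} describe the same structure with Shannon's measures. Their first main result \cite[Th.~1]{silva} states that the representation exists if, and only if, $\eta$ is information sufficient (IS), that is, $I(U;Y)=I(X;Y)$. It underlies their treatment of invariant, robust, sparse, digital and multilayer models, and it is the theorem whose proof we simplify.

\subsection{Contributions}
The representation asks for two things: the equation $Y=f(W,U)$, and a uniform noise independent of $X$. The proof in \cite{silva} first extracts conditional independence from IS and then calls on an existence theorem for $f$ and $W$. We reverse this order. We define $f$ and $W$ explicitly, so that the equation holds whether or not $\eta$ is IS. The pair $(X,W)$ then has a density $\rho$ with respect to $d\mu_X\,dw$, and
\[
I(X;Y)-I(U;Y)=\iint(\rho\log\rho-\rho+1)\,dw\,d\mu_X .
\]
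The integrand is positive unless $\rho=1$. Hence IS forces $\rho=1$, which says at once that $W$ is uniform and that it is independent of $X$.

The ingredients are classical. The decoder is inverse transform sampling. The noise is the randomized distributional transform \cite{ruschendorf}, applied conditionally as in Rosenblatt \cite{rosenblatt}. The closest earlier idea is due to Patra, Sen and Sz\'ekely \cite[Lemma 3.1]{patra}, who turn conditional independence into ordinary independence by computing the density of such transforms; see also \cite{cai}. Duong and Nguyen \cite{duong} similarly turn a conditional mutual information into an unconditional one. The results of \cite{patra,duong} concern variables with a joint Lebesgue density, whereas here $Y$ is discrete and $U$ is a function of $X$. Our contribution is to show that one calculation of this kind replaces both lemmas on which the proof of \cite[Th.~1]{silva} rests.

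\subsection{Organization}
Section \ref{sec_prelim} fixes the definitions. Section \ref{sec_main} states the characterization (Theorem \ref{th_main}) and compares its proof with the existing arguments. Section \ref{sec_mismatch} treats encoders that are not IS, and Section \ref{sec_summary} concludes. The proofs are in the Appendices. The proof of Theorem \ref{th_main}, in Appendix \ref{app_main}, depends only on Section \ref{sec_prelim}.

\section{Preliminaries}
\label{sec_prelim}
Let $\mathcal{X}$ and $\mathcal{U}$ be measurable spaces (in \cite{silva}, $\mathcal{X}=\mathbb{R}^d$), and let $\mathcal{Y}=\{1,\ldots,M\}$. We fix a pair $(X,Y)$ with law $\mu_{X,Y}$ on $\mathcal{X}\times\mathcal{Y}$ and a measurable encoder $\eta:\mathcal{X}\to\mathcal{U}$, and we put $U=\eta(X)$. Passing to a product space if necessary, we also have a variable $V$ that is uniform on $(0,1]$ and independent of $(X,Y)$. Lebesgue measure on $[0,1]$ is denoted by $\lambda$. Logarithms are natural, and $0\log0=0$.

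\subsection{Information-Theoretic Measures}
We write $p(y|x)$ and $q(y|u)$ for the posteriors of $Y$ given $X$ and given $U$. By definition, these are the probability vectors, measurable in $x$ and in $u$, that satisfy
\begin{equation}\label{eq_post}
\E\,g(X,Y)=\E\sum_y p(y|X)\,g(X,y),\qquad
\E\,h(U,Y)=\E\sum_y q(y|U)\,h(U,y)
\end{equation}
for all measurable $g,h\ge0$. Since $\mathcal{Y}$ is finite, they exist and are unique almost everywhere by the Radon--Nikodym theorem. As in \cite{silva}, we define
\[
H(Y|X)=-\E\sum_y p(y|X)\log p(y|X)\in[0,\log M],\qquad I(X;Y)=H(Y)-H(Y|X),
\]
where $H(Y)$ is the Shannon entropy of $Y$. The quantities $H(Y|U)$ and $I(U;Y)$ are defined from $q$ in the same way.

\subsection{Information Loss and Information Sufficiency (IS)}
\begin{definition}
The mutual information loss of $\eta$ is $\Delta=I(X;Y)-I(U;Y)$. We call $\eta$ IS for $\mu_{X,Y}$ when $\Delta=0$, and we denote the class of such models by $\mathcal{P}_\eta(\mathcal{X}\times\mathcal{Y})$.
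\end{definition}

Taking $g={\bf 1}_{\{p=0\}}$ in (\ref{eq_post}) shows that $p(Y|X)>0$ almost surely (a.s.). Taking $g=-\log p$ shows that $H(Y|X)=-\E\log p(Y|X)$. The same holds for $q(Y|U)$. Both logarithms are therefore integrable, and
\begin{equation}\label{eq_loss}
\Delta=\E\log\frac{p(Y|X)}{q(Y|U)}.
\end{equation}

\section{IS as Independence of the Decoder's Noise}
\label{sec_main}

\subsection{The Functional Characterization}
\begin{theorem}\label{th_main}
The following statements are equivalent.
\begin{itemize}
\item[a)] $\mu_{X,Y}\in\mathcal{P}_\eta(\mathcal{X}\times\mathcal{Y})$, that is, $I(\eta(X);Y)=I(X;Y)$.
\item[b)] There is a measurable $f:[0,1]\times\mathcal{U}\to\mathcal{Y}$ such that, for $W\sim\mathrm{Unif}[0,1]$ and $\mu_X$-almost every $x$, the variable $f(W,\eta(x))$ has law $p(\cdot|x)$.
\item[c)] There are a measurable $f:[0,1]\times\mathcal{U}\to\mathcal{Y}$ and a variable $W\sim\mathrm{Unif}[0,1]$, independent of $X$, such that $Y=f(W,\eta(X))$ a.s.
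\end{itemize}
\end{theorem}
(See Appendix \ref{app_main} for the proof.)

Three comments on the statement:
\begin{itemize}
\item[i)] The equivalence of a) and b) is \cite[Th.~1]{silva}. Statement c) is the almost sure form, which \cite{silva} imports from \cite{bloem} to prove b) and uses again in its multilayer analysis.
\item[ii)] No density is assumed for $X$, the posteriors may have zero entries, and $\mathcal{X}$ and $\mathcal{U}$ need not be standard Borel.
\item[iii)] The decoder and the noise are explicit. Cut the unit interval into $M$ pieces of lengths $q(1|U),\ldots,q(M|U)$. The noise is a uniform point of piece number $Y$, and the decoder reports which piece contains it.
\end{itemize}

\subsection{Comparison with the Existing Arguments}
\begin{itemize}
\item {\bf Through conditional independence.} The proof in \cite{silva} first uses the chain rule to write $\Delta=I(X;Y|U)$. It then disintegrates the law of $(X,Y)$ over $U$ and shows, from the equality case for the Kullback--Leibler (KL) divergence, that almost every conditional law is a product. Finally, it invokes \cite[Lemma 5]{bloem}. The converse returns through conditional independence and the data-processing inequality. Appendix \ref{app_main} needs no chain rule, data-processing inequality, conditional independence or outsourcing lemma. It never forms the conditional law of $X$ given $U$, which need not even have a regular version in our setting.

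\item {\bf Through equality of posteriors.} A shorter route than that of \cite{silva} can be assembled from known results. One identifies $\Delta$ with the mean KL divergence between $p(\cdot|X)$ and $q(\cdot|U)$ and deduces that IS makes them equal. This reasoning goes back to Kullback and Leibler \cite{kullback}, and \cite[Sec.~2]{charpentier} is a recent account. One then samples from $q$ to obtain b). Last, one couples the noise to the given label, for instance by the transfer theorem \cite[Th.~6.10]{kallenberg}, to obtain c). We use the same strict convexity, but apply it to the density of $(X,W)$. Its equality case is already c), so the posterior-matching and transfer steps disappear. For b) alone this second route is also brief; our saving over it is that c) requires no further argument.
\end{itemize}

\section{IS Mismatch Analysis}
\label{sec_mismatch}

\subsection{Information Loss as Information in the Noise}
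The construction does not assume IS, so it also describes what goes wrong when $\Delta>0$. Here $I(X;W)$ is the KL divergence of the law of $(X,W)$ from the product of its marginals.

\begin{corollary}\label{cor_noise}
For every model and every encoder, the pair $(f,W)$ defined in (\ref{eq_construction}) satisfies $Y=f(W,U)$ a.s., the noise $W$ is uniform and independent of $U$, and
\[
I(X;W)=I(X;Y)-I(U;Y).
\]
\end{corollary}
(See Appendix \ref{app_noise} for the proof.)

For example, let $X=Y$ be uniform on $\{1,2\}$ and let $\eta$ be constant. Then $W$ is uniform, but the half of the interval in which it falls reveals $X$. Thus $I(X;W)=\log2=\Delta$.

\subsection{Cross-Entropy Risk and Consistency}
Two further results are singled out in \cite{silva}: a mismatch bound \cite[Th.~4]{silva} and a consistency criterion \cite[Th.~7]{silva}, in which $\Delta$ is written $I(X;Y|U)$. Both come from one known decomposition \cite{kull,silva,charpentier}. We include it for completeness and claim no novelty for it.

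Let $v(\cdot|u)$ be a probability vector on $\mathcal{Y}$, measurable in $u$, and let $D$ denote the KL divergence. Put
\[
r=-\E\log v(Y|U),\qquad
D_X=\E\,D\big(p(\cdot|X)\,\|\,v(\cdot|U)\big),\qquad
D_U=\E\,D\big(q(\cdot|U)\,\|\,v(\cdot|U)\big).
\]

\begin{theorem}\label{th_risk}
For every encoder-decoder pair $(\eta,v)$, the following identity holds in $[0,\infty]$:
\begin{equation}\label{eq_risk}
r-H(Y|X)=D_X=\Delta+D_U .
\end{equation}
In particular:
\begin{itemize}
\item[i)] The empirical cross-entropy on i.i.d.\ test samples converges a.s.\ to $r$. Moreover, $r\ge H(Y|X)+\Delta$, with equality exactly when $v(\cdot|U)=q(\cdot|U)$ a.s.
\item[ii)] Let $(\eta_n,v_n)$ be pairs selected from training data, and let the subscript $n$ mark the quantities of the $n$-th pair. Then $r_n\to H(Y|X)$ a.s.\ if, and only if, $D_{X,n}\to0$ a.s. This holds if, and only if, both $\Delta_n\to0$ and $D_{U,n}\to0$ a.s.
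\end{itemize}
\end{theorem}
(See Appendix \ref{app_risk} for the proof.)

\section{Summary and Discussion}
\label{sec_summary}
Every model with a finite label can be written as $Y=f(W,\eta(X))$ with uniform noise, whatever the encoder. The quality of the encoder shows in the dependence between that noise and the input:
\begin{itemize}
\item For the explicit noise used here, IS means that $W$ is independent of $X$. This gives the characterization in \cite{silva} from the definition of a posterior, Fubini's theorem and one scalar inequality.
\item When IS fails, $I(X;W)$ equals the mutual information loss (Corollary \ref{cor_noise}). It is therefore also the least excess cross-entropy over all decoders (Theorem \ref{th_risk}).
\end{itemize}

\appendices

\section{Proof of Theorem \ref{th_main}}
\label{app_main}

\subsection{The Construction}
Put $F_0(u)=0$ and $F_y(u)=q(1|u)+\cdots+q(y|u)$. The intervals $J_y(u)=(F_{y-1}(u),F_y(u)]$ partition $(0,1]$ and have lengths $q(y|u)$. Define
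\begin{equation}\label{eq_construction}
f(w,u)=\min\{y\in\mathcal{Y}:w\le F_y(u)\},\qquad W=F_{Y-1}(U)+V\,q(Y|U).
\end{equation}
The map $f$ is measurable because $\{f\le y\}=\{(w,u):w\le F_y(u)\}$, and $f(\cdot,u)=y$ on $J_y(u)$. Since $q(Y|U)>0$ a.s., $W$ is a uniform point of $J_Y(U)$. Hence $Y=f(W,U)$ a.s.

Define a measurable function on $\mathcal{X}\times(0,1]$ by
\[
\rho(x,w)=\frac{p(y|x)}{q(y|\eta(x))}\qquad\text{for } w\in J_y(\eta(x)).
\]
The denominator is positive, being the length of a nonempty half-open interval. For measurable $A\subset\mathcal{X}$ and $B\subset(0,1]$, integrating out $V$ and applying (\ref{eq_post}) gives
\begin{equation}\label{eq_density}
\Prob(X\in A,\,W\in B)
=\int_A\ \sum_{y:\,q(y|\eta(x))>0}p(y|x)\,\frac{\lambda\big(B\cap J_y(\eta(x))\big)}{q(y|\eta(x))}\,d\mu_X(x)
=\int_A\int_B\rho\,dw\,d\mu_X .
\end{equation}
Thus $\rho$ is the density of $(X,W)$ with respect to $\mu_X\otimes\lambda$, and in particular it integrates to one. As $\rho(X,W)=p(Y|X)/q(Y|U)$ a.s., (\ref{eq_loss}) becomes
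\begin{equation}\label{eq_key}
\Delta=\E\log\rho(X,W)=\iint\rho\log\rho\,dw\,d\mu_X=\iint(\rho\log\rho-\rho+1)\,dw\,d\mu_X .
\end{equation}

\subsection{Main Argument}
\begin{IEEEproof}
a) $\Rightarrow$ c). The function $\varphi(t)=t\log t-t+1=\int_1^t\log s\,ds$ vanishes at $t=1$ and is positive elsewhere on $[0,\infty)$. If $\Delta=0$, then (\ref{eq_key}) forces $\rho=1$ almost everywhere. So $(X,W)$ has law $\mu_X\otimes\lambda$, and the pair in (\ref{eq_construction}) satisfies c).

c) $\Rightarrow$ b). For any measurable $f$, let $v_f(y|u)=\lambda\{w:f(w,u)=y\}$ be the law of $f(W,u)$ for uniform $W$. By Fubini's theorem, $v_f$ is measurable in $u$, and under c) we have $\Prob(X\in A,\,Y=y)=\int_A v_f(y|\eta(x))\,d\mu_X(x)$. Hence $p(\cdot|x)=v_f(\cdot|\eta(x))$ for $\mu_X$-almost every $x$, which is b).

b) $\Rightarrow$ a). Under b), $p(\cdot|X)=v_f(\cdot|U)$ a.s. Taking $g(x,y)=h(\eta(x),y)$ in (\ref{eq_post}) shows that $v_f$ satisfies the identity that defines $q$. So $q(\cdot|U)=v_f(\cdot|U)=p(\cdot|X)$ a.s., and $\Delta=0$ by (\ref{eq_loss}).
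\end{IEEEproof}

\section{Proof of Corollary \ref{cor_noise}}
\label{app_noise}
\begin{IEEEproof}
The equation $Y=f(W,U)$ was checked in Appendix \ref{app_main}. Repeating (\ref{eq_density}) with the second identity in (\ref{eq_post}) gives, for measurable $C\subset\mathcal{U}$,
\[
\Prob(U\in C,\,W\in B)=\int_C\sum_y\lambda\big(B\cap J_y(u)\big)\,d\mu_U(u)=\mu_U(C)\,\lambda(B).
\]
So $W$ is uniform and independent of $U$. It follows that $\mu_X\otimes\lambda$ is the product of the marginals of $(X,W)$, and (\ref{eq_key}) reads $\Delta=I(X;W)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th_risk}}
\label{app_risk}
\begin{IEEEproof}
Take expectations in
\[
\log\frac{p(Y|X)}{v(Y|U)}=\log\frac{p(Y|X)}{q(Y|U)}+\log\frac{q(Y|U)}{v(Y|U)}.
\]
They exist in $(-\infty,\infty]$, because $\log p(Y|X)$ and $\log q(Y|U)$ are integrable and $-\log v\ge0$. The left side gives $r-H(Y|X)$, which equals $D_X$ by (\ref{eq_post}). The right side gives $\Delta+D_U$ by (\ref{eq_post}) and (\ref{eq_loss}). This proves (\ref{eq_risk}).

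We have $\Delta\ge0$ by (\ref{eq_key}). For probability vectors $a$ and $b$, the divergence $D(a\|b)$ equals $\sum_{y:\,b_y>0}b_y\,\varphi(a_y/b_y)$ if $a\ll b$, and it is infinite otherwise. Hence $D_U\ge0$, with equality exactly when $v(\cdot|U)=q(\cdot|U)$ a.s. Together with the strong law of large numbers for nonnegative variables, this gives i).

For ii), apply (\ref{eq_risk}) to each realization of the training data. A sum of two nonnegative sequences tends to zero exactly when both do.
\end{IEEEproof}

\end{document}
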